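\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A\arabic{assumption})}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bphi}{\bar{\varphi}}
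\newcommand{\qv}{\langle M\rangle}

\title[Waning innovations in adaptive MCMC]{Waning innovations: necessary and sufficient conditions for limit theorems of adaptive Markov chain Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The law of large numbers and the central limit theorem for adaptive Markov chain Monte Carlo (MCMC) are usually proved by assuming that the first $n$ changes of the transition kernel add up to $o(n)$ and $o(\sqrt n)$, respectively. We show that only the unpredictable part of the changes needs to be small. This strictly extends the convergence theorem of Laitinen and Vihola. On finite state spaces, for kernels that mix along the parameter path, our conditions are necessary and sufficient for the weak law, the strong law and the central limit theorem to hold for every sampler whose parameter process has a given law. On general state spaces, we characterise the parameter processes that are valid for all Lipschitz families of uniformly contracting kernels. With finitely many parameter values, the criterion for the weak law is zero entropy rate. As an application, a convergent adaptation may diminish arbitrarily slowly without destroying the central limit theorem, if it is applied with a logarithmic delay. We find the sharp constant in this delay.
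\end{abstract}

\maketitle

\section{Introduction}

Adaptive Markov chain Monte Carlo (MCMC) methods, beginning with the adaptive Metropolis algorithm \cite{hst}, use one stream of samples $X_k$ for two purposes: to estimate an integral, and to learn the parameter $S_k$ of the next transition. Every transition preserves the target distribution, but the feedback from the samples to the parameter can still bias the estimate.

The general theory limits this feedback by asking that consecutive transitions be close to each other. This is the role of the decreasing step sizes in the martingale approach of \cite{am}, and of diminishing adaptation in the coupling approach of \cite{rr}. Later work relaxed the ergodicity requirements considerably \cite{af,fmp,fmpv,br}, while keeping a condition on the increments of the kernels or of the associated solutions of Poisson's equation. Increasingly rare adaptation \cite{clr,hlrr,hr} makes most increments zero. Some algorithms escape such conditions through a special structure, such as regeneration \cite{grs} or independent proposals \cite{hhh}.

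The closest work to ours is that of Laitinen and Vihola \cite{lv}, who unified the conditions on the increments under the name \emph{waning adaptation}. Let $D_k$ be the total variation distance between consecutive kernels. Their main result \cite[Theorem 9]{lv} concerns simultaneously uniformly ergodic kernels and bounded test functions. It gives a law of large numbers if $\sum_{k\le n}D_k=o(n)$, and a central limit theorem if $\sum_{k\le n}D_k=o(\sqrt n)$ and the variances stabilise. They also point out that waning is not necessary, because inhomogeneous Markov chains obey limit theorems without it; see also \cite{dobrushin,sv,ly}. This leaves open which property of the parameter process is really needed.

Our answer is that the parameter must become \emph{predictable}, however fast it moves. We solve Poisson's equation along the whole future path of the parameter, and call the revision of the conditional mean of the solution at time $k$ the \emph{innovation} (Section \ref{sec:dec}). This combines the decomposition of \cite{am} with the time-dependent solutions used in \cite{sv}, and with conditional projections in the spirit of \cite{gordin}. The kernels only need to mix along most of the path (Section \ref{sec:erg}). Our main theorem replaces waning adaptation by waning innovations (Section \ref{sec:main}). The new condition can be checked with any forecast of the parameter, and the forecast `no change' gives back the theorem of \cite{lv} (Section \ref{sec:forecast}).

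For the converse, we construct a biased sampler whose parameter process has a prescribed law. This shows that on finite state spaces, under our mixing assumption, no weaker hypothesis on that law can give any of the three limit theorems (Section \ref{sec:nec}). It also leads to explicit necessary and sufficient conditions for the class of Lipschitz families on general spaces (Section \ref{sec:lip}). We then show that a logarithmic delay removes the restriction $\alpha>1/2$ on step sizes $k^{-\alpha}$ in the central limit theorem (Section \ref{sec:delay}). Two extensions (Section \ref{sec:ext}) and remarks on the scope of the results (Section \ref{sec:disc}) close the paper.

\section{Adaptive MCMC and a decomposition along the parameter path}
\label{sec:dec}

Let $\pi$ be a probability distribution on $\X$, and let $P_s$, $s\in\Sp$, be $\pi$-invariant Markov kernels, jointly measurable in $(s,x)$. Both $\X$ and $\Sp$ are standard Borel spaces. Questions of measurability are collected in Appendix \ref{app:meas}. We use the framework of \cite{fmp,lv}.

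\begin{assumption}\label{a:markov}
The process $(S_k,X_k)_{k\ge0}$ is adapted to a filtration $(\F_k)$, and $P_{S_k}(X_k,\cdot)$ is the conditional law of $X_{k+1}$ given $\F_k$.
\end{assumption}

This assumption is in force throughout. We write $\bar f=f-\pi(f)$ and fix a bounded measurable $\varphi:\X\to\R$. We study the weak and strong laws of large numbers,
\begin{equation}\label{eq:lln}
\frac1n\sum_{k=1}^n\bphi(X_k)\to0\qquad\text{in probability/almost surely,}
\end{equation}
and the central limit theorem with a constant $\sigma^2\in[0,\infty)$,
\begin{equation}\label{eq:clt}
\frac1{\sqrt n}\sum_{k=1}^n\bphi(X_k)\to N(0,\sigma^2)\qquad\text{in distribution.}
\end{equation}
The letter $c$ denotes positive finite constants which do not depend on time or on the path.

Let $\osc(f)=\sup f-\inf f$, so that $\|f\|_\infty\le\osc(f)$ when $\pi(f)=0$. With $d_\tv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, set
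\[
D(s,s')=\sup_x d_\tv\big(P_s(x,\cdot),P_{s'}(x,\cdot)\big),\qquad
\delta(P)=\sup_{x,y}d_\tv\big(P(x,\cdot),P(y,\cdot)\big),
\]
and $D_k=D(S_k,S_{k-1})$. The Dobrushin coefficient $\delta$ is submultiplicative, and we have $\osc(Pf)\le\delta(P)\osc(f)$ and $\osc(P_sf-P_{s'}f)\le2D(s,s')\osc(f)$. Replacing one factor at a time gives
\begin{equation}\label{eq:delta-lip}
\big|\delta(P_{s_1}\cdots P_{s_m})-\delta(P_{s'_1}\cdots P_{s'_m})\big|\le2\sum_{i=1}^mD(s_i,s_i').
\end{equation}

A \emph{path} is a sequence $\bs=(s_k)_{k\ge0}$ in $\Sp$, extended by $s_k=s_0$ for $k<0$. The random path $(S_k)$ is denoted by $\bS$. Fix an integer $m\ge1$ and $\beta\in(0,1)$, let $\varrho=\beta^{1/m}$, and define
\[
\delta_k(\bs)=\delta(P_{s_{k-m+1}}\cdots P_{s_k}),\qquad
\lambda_k(\bs)=\frac{\beta}{\max\{\beta,\delta_k(\bs)\}},\qquad
T_k(\bs)=\lambda_k(\bs)P_{s_k}.
\]
Write $T_{k,j}=T_k\cdots T_{k+j-1}$, with $T_{k,0}$ the identity. The factor $\lambda_k$ equals one unless the last $m$ kernels mix poorly. It is used only in the analysis and does not change the sampler.

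To treat the variance we need test functions that depend on the path. A \emph{test sequence} $f=(f_k)$ consists of uniformly bounded measurable functions $f_k(\bs):\X\to\R$, depending measurably on $\bs$. We identify $\varphi$ with the constant sequence $f_k(\bs)=\varphi$.

\begin{lemma}\label{lem:poisson}
For every path and bounded $w$, we have $\osc(T_{k,j}w)\le\beta^{-1}\varrho^j\osc(w)$. For every test sequence $f$, the functions
\[
g^f_k(\bs)=\sum_{j=0}^\infty T_{k,j}(\bs)\bar f_{k+j}(\bs)
\]
are uniformly bounded, have $\pi$-mean zero, and satisfy $g^f_k=\bar f_k+T_kg^f_{k+1}$.
\end{lemma}
\begin{proof}
Each $T_i$ preserves $\pi$-mean zero and does not increase oscillation. A product of $m$ consecutive factors ending with $T_i$ multiplies oscillation by at most $\lambda_i\delta_i\le\beta$. Hence $T_{k,j}$ multiplies it by at most $\beta^{\lfloor j/m\rfloor}\le\beta^{-1}\varrho^j$. The series therefore converges uniformly, and the equation follows by separating its first term.
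\end{proof}

Let $(\G_k)$ be any filtration with $\sigma(S_0,\ldots,S_k)\subset\G_k\subset\F_k$. We call the smallest choice \emph{natural}. Let $\E_k$ denote integration of the path variable with respect to the conditional law of $\bS$ given $\G_k$, the state $x$ being held fixed. Define the random functions
\[
u_k=\E_kg_k^f,\qquad v_k=\E_{k-1}g^f_k,\qquad \xi^f_k=u_k-v_k.
\]
They are uniformly bounded and have $\pi$-mean zero. We call $\xi^f_k$ the \emph{innovation} at time $k$.

\begin{lemma}\label{lem:dec}
For every test sequence $f$,
\begin{equation}\label{eq:dec}
\sum_{k=1}^n(\E_k\bar f_k)(X_k)=M_n+A_n+R_n,
\end{equation}
where, with $\lambda_k=\lambda_k(\bS)$,
\begin{align*}
M_n&=\sum_{k=1}^n\big[v_k(X_k)-P_{S_{k-1}}v_k(X_{k-1})\big],\qquad\qquad A_n=\sum_{k=1}^n\xi^f_k(X_k),\\
R_n&=P_{S_0}v_1(X_0)-P_{S_n}v_{n+1}(X_n)+\sum_{k=1}^n(1-\lambda_k)P_{S_k}v_{k+1}(X_k).
\end{align*}
The process $(M_n)$ is an $(\F_n)$-martingale with bounded increments.
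\end{lemma}
\begin{proof}
The operator $T_k(\bS)$ depends only on $S_0,\ldots,S_k$. Applying $\E_k$ to the equation in Lemma \ref{lem:poisson} thus gives
\begin{equation}\label{eq:uv}
u_k=\E_k\bar f_k+\lambda_kP_{S_k}v_{k+1}.
\end{equation}
Equivalently, $\E_k\bar f_k=v_k-P_{S_k}v_{k+1}+\xi_k^f+(1-\lambda_k)P_{S_k}v_{k+1}$. Evaluate at $X_k$ and sum. The martingale property follows from \ref{a:markov}, because the function $v_k$ is $\F_{k-1}$-measurable.
\end{proof}

For $f=\varphi$, the left side of \eqref{eq:dec} is $\sum_{k\le n}\bphi(X_k)$. In the decomposition of \cite{am,lv}, every change of the kernel contributes to the adaptation term. In \eqref{eq:dec}, a change that was known long in advance contributes almost nothing.

\section{Pathwise uniform ergodicity}
\label{sec:erg}

Extending the terminology of \cite{lv}, we call non-negative random variables $(Y_k)$ \emph{weakly/strongly $p$-waning} if $n^{-p}\sum_{k\le n}Y_k\to0$ in probability/almost surely. We always take $p\in(0,1]$, so $p$-waning implies $1$-waning. For uniformly bounded $Y_k$, weak $1$-waning is equivalent to $n^{-1}\sum_{k\le n}\E Y_k\to0$. An assumption that a sequence wanes is used in a specified \emph{mode}, that is, with a given $p$ and either weakly or strongly.

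\begin{assumption}[Pathwise uniform ergodicity]\label{a:mix}
The sequence $(\delta_k(\bS)-\beta)_+$ is $p$-waning.
\end{assumption}

If $\sup_s\delta(P_s)\le\beta$, then \ref{a:mix} holds with $m=1$ in every mode, and $\lambda_k\equiv1$. In general, \ref{a:mix} does not require any single $P_s$ to be ergodic, so it allows systematic scans. The ergodicity assumption of \cite{lv} is that, for some $C<\infty$ and $\rho\in[0,1)$,
\begin{equation}\label{eq:sue}
d_\tv\big(P_s^j(x,\cdot),\pi\big)\le C\rho^j\qquad\text{for all }s,\ x\text{ and }j\ge0.
\end{equation}

\begin{lemma}\label{lem:sue}
Suppose that \eqref{eq:sue} holds and $2C\rho^m<\beta$. If $(D_k)$ wanes in some mode, then \ref{a:mix} holds in that mode. If $D_k\to0$ a.s., then \ref{a:mix} holds in every mode.
\end{lemma}
\begin{proof}
We have $\delta(P_{S_k}^m)\le2C\rho^m$, so \eqref{eq:delta-lip} gives $\delta_k(\bS)\le2C\rho^m+2m\sum_{i=k-m+2}^kD_i$. The first claim follows by summation. In the second case, $\delta_k(\bS)\le\beta$ for all large $k$.
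\end{proof}

Assumption \ref{a:mix} takes care of two of the three terms in \eqref{eq:dec}.

\begin{lemma}\label{lem:MR}
For every test sequence, $M_n/n\to0$ a.s. If \ref{a:mix} holds weakly/strongly, then $R_n/n^p\to0$ in probability/a.s.
\end{lemma}
\begin{proof}
For $M_n$, see Lemma \ref{lem:mart} in Appendix \ref{app:mart}. For $R_n$, note that $|R_n|\le c+c\sum_{k\le n}(1-\lambda_k)$ and $1-\lambda_k\le(\delta_k-\beta)_+/\beta$.
\end{proof}

\section{Waning innovations}
\label{sec:main}

Let $I_k(f)=\|\xi_k^f\|_\infty$, so that $|A_n|\le\sum_{k\le n}I_k(f)$. The next assumption is our replacement for waning adaptation.

\begin{assumption}[Waning innovations]\label{a:innov}
The sequence $(I_k(\varphi))$ is $p$-waning.
\end{assumption}

To describe the variance, define the test sequence $h$ and the uniformly bounded random variables $V_n$ by
\[
h_k(\bs)=2\bphi\,g^\varphi_k(\bs)-\bphi^2,\qquad V_n=\frac1n\sum_{k=1}^n\pi(\E_kh_k).
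\]
If the path is constantly $s$ and $\delta(P_s^m)\le\beta$, then $g_k^\varphi$ is the usual solution $\tilde g_s=\sum_{j\ge0}P_s^j\bphi$ of Poisson's equation. In that case $\pi(h_k)$ is the usual asymptotic variance $\sigma_s^2=\pi(2\bphi\tilde g_s-\bphi^2)$.

\begin{assumption}[Stable variance]\label{a:var}
The sequence $(I_k(h))$ is weakly $1$-waning, and $V_n\to\sigma^2$ in probability.
\end{assumption}

By a \emph{realisation} we mean any process which satisfies \ref{a:markov} for the same kernels, with respect to some filtration, and whose parameter path has the same law as $\bS$. For the natural $(\G_k)$, the conditions \ref{a:mix}--\ref{a:var} involve the process only through the law of $\bS$, as does waning of $(D_k)$. A condition of this kind can only imply conclusions that are true for every realisation. Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $\varphi$ be bounded and assume \ref{a:markov}.
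\begin{enumerate}[(i)]
\item If \ref{a:mix} and \ref{a:innov} hold weakly with $p=1$, then the weak law \eqref{eq:lln} holds.
\item If \ref{a:mix} and \ref{a:innov} hold strongly with $p=1$, then the strong law \eqref{eq:lln} holds.
\item If \ref{a:mix} and \ref{a:innov} hold weakly with $p=1/2$, and \ref{a:var} holds, then the central limit theorem \eqref{eq:clt} holds with the same $\sigma^2$.
\end{enumerate}
Conversely, let $\X$ be finite with $\pi>0$, and let $(\G_k)$ be natural. In each of (i)--(iii), if \ref{a:mix} holds in the stated mode, then the conclusion holds for every realisation if and only if the remaining hypotheses hold.
\end{theorem}

The necessity is proved in Section \ref{sec:nec}. Both directions use a lemma on the predictable quadratic variation of the martingale associated with $f=\varphi$, namely
\begin{equation}\label{eq:qv}
\qv_n=\sum_{k=1}^n\big[P_{S_{k-1}}v_k^2-(P_{S_{k-1}}v_k)^2\big](X_{k-1}).
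\end{equation}

\begin{lemma}\label{lem:qv}
If \ref{a:mix} and \ref{a:innov} hold weakly with $p=1$, then
\begin{equation}\label{eq:qv-approx}
\frac{\qv_n}{n}-V_n-\frac1n\sum_{k=1}^n(\E_k\bar h_k)(X_k)\to0\qquad\text{in }L^1.
\end{equation}
If $(I_k(h))$ is also weakly $1$-waning, then $\qv_n/n-V_n\to0$ in probability.
\end{lemma}
\begin{proof}
Replacing $P_{S_{k-1}}v_k^2(X_{k-1})$ by $v_k^2(X_k)$ in \eqref{eq:qv} adds a martingale with bounded increments, which is $O(\sqrt n)$ in $L^1$. Shifting the index of the second term costs $O(1)$. We may therefore replace $\qv_n$ by $\sum_{k\le n}[v_k^2-(P_{S_k}v_{k+1})^2](X_k)$.

Now $\|v_k-u_k\|_\infty=I_k(\varphi)$, and \eqref{eq:uv} gives $\|P_{S_k}v_{k+1}-(u_k-\bphi)\|_\infty\le c(1-\lambda_k)$. Since $u_k^2-(u_k-\bphi)^2=\E_kh_k$, we obtain
\[
\big\|v_k^2-(P_{S_k}v_{k+1})^2-\E_kh_k\big\|_\infty\le c\big(I_k(\varphi)+1-\lambda_k\big).
\]
The right side is bounded and weakly $1$-waning, which proves \eqref{eq:qv-approx}. For the last claim, apply \eqref{eq:dec} and Lemma \ref{lem:MR} to $f=h$.
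\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
Use \eqref{eq:dec} with $f=\varphi$. By \ref{a:innov} and Lemma \ref{lem:MR}, $(A_n+R_n)/n^p\to0$ in probability or a.s., according to the mode, and $M_n/n\to0$ a.s. This proves (i) and (ii). In (iii), Lemma \ref{lem:qv} gives $\qv_n/n\to\sigma^2$ in probability. Hence $M_n/\sqrt n\to N(0,\sigma^2)$ by Lemma \ref{lem:mart}, and \eqref{eq:clt} follows.
\end{proof}

\section{Forecastable adaptation}
\label{sec:forecast}

The innovations can be bounded without computing any conditional expectation. It is enough to guess the near future of the parameter.

\begin{assumption}[Waning forecast errors]\label{a:forecast}
There are $\G_{k-1}$-measurable random paths $\hat\bS^k=(\hat S^k_i)_{i\ge0}$, $k\ge1$, such that the following sequence is $p$-waning:
\[
\Psi_k=\sum_{j>-m}\varrho^jD\big(S_{k+j},\hat S^k_{k+j}\big).
\]
\end{assumption}

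\begin{theorem}\label{thm:forecast}
If \ref{a:forecast} holds in some mode, then, for every bounded $\varphi$, \ref{a:innov} holds in that mode and $(I_k(h))$ is weakly $1$-waning.
\end{theorem}

The proof rests on a perturbation bound for the solutions in Lemma \ref{lem:poisson}.

\begin{lemma}\label{lem:lip}
For two paths $\bs$ and $\bs'$, let $d_i=D(s_i,s_i')$. Then
\[
\osc\big(g_k^\varphi(\bs)-g_k^\varphi(\bs')\big)\le c\sum_{j>-m}\varrho^jd_{k+j},\qquad
\osc\big(g_k^h(\bs)-g_k^h(\bs')\big)\le c\sum_{j>-m}(j+m)\varrho^jd_{k+j}.
\]
\end{lemma}
\begin{proof}
Let primes indicate evaluation at $\bs'$. Subtracting the two equations given by Lemma \ref{lem:poisson} and iterating, we get
\[
g_k-g_k'=\sum_{j\ge0}T_{k,j}\big[\bar f_{k+j}-\bar f'_{k+j}+(T_{k+j}-T'_{k+j})g'_{k+j+1}\big].
\]
We have $|\lambda_i-\lambda_i'|\le|\delta_i-\delta_i'|/\beta$. Together with \eqref{eq:delta-lip}, this gives $\osc((T_i-T_i')g'_{i+1})\le c\sum_{l=i-m+1}^id_l$. For $f=\varphi$, the differences $\bar f_i-\bar f_i'$ vanish, and Lemma \ref{lem:poisson} yields the first bound.

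For $f=h$, the first bound gives $\osc(h_i-h_i')\le c\sum_{l>-m}\varrho^ld_{i+l}$. The additional contribution is thus at most
\[
c\sum_{j\ge0}\sum_{l>-m}\varrho^{j+l}d_{k+j+l}=c\sum_{j>-m}(j+m)\varrho^jd_{k+j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forecast}]
Take $f=\varphi$. Because $\hat\bS^k$ is $\G_{k-1}$-measurable, Lemma \ref{lem:lip} gives
\begin{equation}\label{eq:forecast}
\|u_k-g^\varphi_k(\hat\bS^k)\|_\infty\le c\,\E[\Psi_k\mid\G_k],\qquad
\|v_k-g^\varphi_k(\hat\bS^k)\|_\infty\le c\,\E[\Psi_k\mid\G_{k-1}].
\end{equation}
The sum of these two bounds dominates $I_k(\varphi)$.

The variable $Y_{k,j}=D(S_{k+j},\hat S^k_{k+j})\in[0,1]$ is $\G_{k+|j|}$-measurable. For each $j$, apply Lemma \ref{lem:comp} in Appendix \ref{app:mart} to $(Y_{k,j})_k$ with $l=|j|+1$, once with $\Hc_k=\G_k$ and once with $\Hc_k=\G_{k-1}$. Summing over $j$ with weights $\varrho^j$, we get
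\[
\sum_{k=1}^nI_k(\varphi)\le c\sum_{k=1}^n\Psi_k+Z\qquad\text{for all }n,
\]
where $Z\ge0$ and $\E Z\le c\sum_{j>-m}\varrho^j(|j|+1)<\infty$. This proves \ref{a:innov}.

The same comparison with $g_k^h(\hat\bS^k)$ gives $\E I_k(h)\le c\sum_{j>-m}(j+m)\varrho^j\E Y_{k,j}$. For fixed $j$ we have $Y_{k,j}\le\varrho^{-j}\Psi_k$, so $n^{-1}\sum_{k\le n}\E Y_{k,j}\to0$. Dominated convergence in $j$ completes the proof.
\end{proof}

We can now recover \cite[Theorem 9]{lv}. That theorem assumes \eqref{eq:sue} and waning of $(D_k)$ in the modes of Theorem \ref{thm:main}. For the central limit theorem it also assumes that
\begin{equation}\label{eq:lv-var}
\frac1n\sum_{k=1}^n\big[P_{S_{k-1}}\tilde g_{S_{k-1}}^2-(P_{S_{k-1}}\tilde g_{S_{k-1}})^2\big](X_{k-1})\to\sigma^2\qquad\text{in probability.}
\end{equation}

\begin{corollary}\label{cor:lv}
Assume \eqref{eq:sue} and choose $m$ and $\beta$ with $2C\rho^m<\beta$. If $(D_k)$ wanes in some mode, then \ref{a:mix} and \ref{a:innov} hold in that mode, and \eqref{eq:lv-var} is equivalent to \ref{a:var}.
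\end{corollary}
\begin{proof}
Lemma \ref{lem:sue} gives \ref{a:mix}. Let $\hat\bS^k$ be the constant path with value $S_{k-1}$. By the triangle inequality,
\[
\sum_{k=1}^n\Psi_k\le\sum_{j>-m}\varrho^j|j+1|\Big(|j|+\sum_{k=1}^nD_k\Big)\le c+c\sum_{k=1}^nD_k,
\]
so Theorem \ref{thm:forecast} applies. By \eqref{eq:forecast}, $\E\|v_k-\tilde g_{S_{k-1}}\|_\infty\le c\,\E\Psi_k$. Hence the average in \eqref{eq:lv-var} differs from $\qv_n/n$ by a term that vanishes in $L^1$. Finally, $\qv_n/n-V_n\to0$ in probability by Lemma \ref{lem:qv}.
\end{proof}

Another constant forecast verifies the variance condition when the adaptation converges.

\begin{lemma}\label{lem:conv}
If \ref{a:mix} holds in some mode and $D(S_k,s_\infty)\to0$ in probability for some $s_\infty\in\Sp$, then \ref{a:var} holds with $\sigma^2=\sigma^2_{s_\infty}$.
\end{lemma}
\begin{proof}
By \eqref{eq:delta-lip}, $\delta_k(\bS)\to\delta(P_{s_\infty}^m)$ in probability, so \ref{a:mix} forces $\delta(P^m_{s_\infty})\le\beta$. The constant forecast $s_\infty$ has $\E\Psi_k\to0$. Theorem \ref{thm:forecast} gives the condition on $I_k(h)$, and \eqref{eq:forecast} gives $\E\|u_k-\tilde g_{s_\infty}\|_\infty\to0$. Thus $V_n\to\sigma^2_{s_\infty}$ in $L^1$.
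\end{proof}

Forecasts that move give new results. The next example makes precise the suggestion in \cite[Section 7]{lv} that nearly exogenous adaptation should perturb the averages only slightly.

\begin{example}[Externally perturbed stochastic approximation]
Let $\Sp\subset\R^d$ be compact and convex, with Euclidean projection $\Pi$, and let $D(s,s')\le L\|s-s'\|$. Suppose that
\[
S_k=\Pi(S_{k-1}+\gamma_kH_k+\zeta_k),
\]
where $H_k$ are uniformly bounded and $\gamma_k$ decrease to zero. The $\zeta_k$ are $\F_0$-measurable, for instance noise generated in advance. Take $\G_k=\F_k$. As a forecast, follow $\bS$ up to time $k-1$ and then continue the recursion without the terms $\gamma_iH_i$. Since $\Pi$ is non-expansive, $\Psi_k\le c\gamma_k$. So \ref{a:innov} holds strongly whenever $\sum_{k\le n}\gamma_k=o(n^p)$, whatever the size of $\zeta_k$.
\end{example}

\section{Necessity of waning innovations}
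\label{sec:nec}

In this section and the next, $(\G_k)$ is natural. We first work on a general state space. Fix an integer $q\ge1$ and $\epsilon\in(0,1]$. Let $\chi_k$ be the indicator of the event that $k\ge q$ and
\[
P_{S_{k-q}}\cdots P_{S_{k-1}}(x,\cdot)\ge\epsilon\pi(\cdot)\qquad\text{for all }x\in\X.
\]

\begin{assumption}[Pathwise minorisation]\label{a:minor}
The sequence $(1-\chi_k)$ is $p$-waning.
\end{assumption}

Write $J_k(f)=\pi(|\xi^f_k|)$ for the $L^1(\pi)$ norm of the innovation.

\begin{theorem}\label{thm:nec}
Consider one of the three cases of Theorem \ref{thm:main}, and suppose that \ref{a:mix} and \ref{a:minor} hold in its mode. If its conclusion holds for every realisation, then $(J_k(\varphi))$ wanes in that mode.
\end{theorem}

The idea is to choose $S_k$, after seeing $X_k$, so that $\xi_k(X_k)$ tends to be positive. The choice has to leave the law of $\bS$ exactly unchanged. We achieve this by centring a perturbation in both variables.

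\begin{lemma}\label{lem:tilt}
For every test sequence $f$ and every $a\in\{0,\ldots,q-1\}$, there is a realisation in which
\[
A_n=N_n+B_n^a,\qquad B_n^a=\frac\epsilon4\sum_{\substack{k\le n\\ k\equiv a\ (\mathrm{mod}\ q)}}\chi_k\,\E[J_k(f)\mid\G_{k-1}],
\]
where $\E N_n=0$, $\E N_n^2\le cn$ and $N_n/n\to0$ a.s.
\end{lemma}
\begin{proof}
Let $K_k(\ud s)$ be the conditional law of $S_k$ given $S_0,\ldots,S_{k-1}$. Write $\xi_k(s,x)$ for $\xi^f_k(x)$ when $S_k=s$. In both cases we suppress the dependence on the earlier parameters. Then $\xi_k$ has $K_k$-mean zero for each $x$, and $\pi$-mean zero for each $s$. With $b_k=\mathrm{sign}(\xi_k)$, define
\[
\bar b_k(s,x)=b_k(s,x)-\pi\big(b_k(s,\cdot)\big),\qquad
w_k(s,x)=\bar b_k(s,x)-\int K_k(\ud s')\bar b_k(s',x).
\]
Then $|w_k|\le4$, and $w_k$ is centred in both variables too. The terms subtracted from $b_k$ depend on one variable only, so they are orthogonal to $\xi_k$. Hence
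\begin{equation}\label{eq:corr}
\iint K_k(\ud s)\pi(\ud x)\,w_k(s,x)\xi_k(s,x)=\E[J_k(f)\mid\G_{k-1}].
\end{equation}

Call $k$ \emph{active} if $k\ge q$ and $k\equiv a$ modulo $q$. Draw $S_0$ from its law and $X_0\sim\pi$ independently. At time $k\ge1$, first draw $X_k\sim P_{S_{k-1}}(X_{k-1},\cdot)$. If $k$ is not active or $\chi_k=0$, draw $S_k\sim K_k$. Otherwise, draw $S_k$ from
\[
\Big[1+\frac\epsilon4\,w_k(s,X_k)\frac{\ud\pi}{\ud\mu_k}(X_k)\Big]K_k(\ud s),
\qquad\text{where}\quad\mu_k=P_{S_{k-q}}\cdots P_{S_{k-1}}(X_{k-q},\cdot).
\]
This is a probability measure, because $\ud\pi/\ud\mu_k\le1/\epsilon$ when $\chi_k=1$, and $w_k$ has $K_k$-mean zero. The process satisfies \ref{a:markov} for the filtration $(\F_k)$ that it generates.

For active $k$, let $\Hc_k=\F_{k-q}\vee\G_{k-1}$. The parameters $S_{k-q+1},\ldots,S_{k-1}$ were drawn without reference to the states, so the conditional law of $X_k$ given $\Hc_k$ is $\mu_k$. The conditional law of $(S_k,X_k)$ given $\Hc_k$ is therefore
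\begin{equation}\label{eq:joint}
K_k(\ud s)\Big[\mu_k(\ud x)+\frac\epsilon4\chi_kw_k(s,x)\pi(\ud x)\Big].
\end{equation}
Its first marginal is $K_k$, because $w_k$ has $\pi$-mean zero. So $S_k$ has conditional law $K_k$ given the earlier parameters at every time, and the process is a realisation.

At inactive times, $\E[\xi_k(S_k,X_k)\mid\F_{k-1}]=0$. At active times, \eqref{eq:corr} and \eqref{eq:joint} give
\[
\E[\xi_k(S_k,X_k)\mid\Hc_k]=\frac\epsilon4\chi_k\E[J_k(f)\mid\G_{k-1}],
\]
and $\Hc_k\subset\F_k\subset\Hc_{k+q}$. Thus $N_n=A_n-B_n^a$ is a sum of two centred martingales with bounded increments, one over the inactive times and one over the active times, each in its own filtration. Lemma \ref{lem:mart} applies to both.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
In the realisation of Lemma \ref{lem:tilt} with $f=\varphi$,
\[
\sum_{k=1}^n\bphi(X_k)=(M_n+N_n)+B_n^a+R_n.
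\]
In cases (i) and (ii), Lemmas \ref{lem:MR} and \ref{lem:tilt} show that $B^a_n/n\to0$ in probability and a.s., respectively.

In case (iii), $R_n/\sqrt n\to0$ in probability, and $Y_n=(M_n+N_n)/\sqrt n$ is centred and bounded in $L^2$. By \eqref{eq:clt}, the pairs $(Y_n,B^a_n/\sqrt n)$ are tight. For any subsequential limit $(Y,B)$, we have $\E Y=0$ by uniform integrability, $B\ge0$, and $Y+B\sim N(0,\sigma^2)$. Hence $\E B=0$, and $B_n^a/\sqrt n\to0$ in probability.

Each $B^a_n$ is a function of $\bS$ alone, so these convergences are properties of the law of $\bS$, and we may add them over $a$. It follows that $\chi_k\E[J_k(\varphi)\mid\G_{k-1}]$ wanes. Since $J_k$ is bounded, \ref{a:minor} allows us to remove $\chi_k$. Lemma \ref{lem:comp} then removes the conditional expectation.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}]
Let $\pi_*=\min_x\pi(x)$. Choose $\beta'\in(\beta,1)$ and an integer $t$ with $(\beta')^t\le\pi_*/2$, and put $q=tm$ and $\epsilon=1/2$. Suppose that $k\ge q$ and $\delta_{k-1-im}(\bS)\le\beta'$ for $0\le i<t$. Then $P_{S_{k-q}}\cdots P_{S_{k-1}}$ is $\pi$-invariant with Dobrushin coefficient at most $\pi_*/2$. Its rows are within $\pi_*/2$ of $\pi$ in total variation, so $\chi_k=1$. Consequently, for $k\ge q$,
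\[
1-\chi_k\le\frac1{\beta'-\beta}\sum_{i=0}^{t-1}\big(\delta_{k-1-im}(\bS)-\beta\big)_+,
\]
and \ref{a:mix} implies \ref{a:minor}. As $I_k(f)\le J_k(f)/\pi_*$, Theorem \ref{thm:nec} gives \ref{a:innov} in all three cases.

It remains to derive \ref{a:var} in case (iii). By \ref{a:mix} and \ref{a:innov}, we have $M_n/\sqrt n\to N(0,\sigma^2)$ in every realisation. Since $\E M_n^4\le cn^2$, it follows that $\E\qv_n/n=\E M_n^2/n\to\sigma^2$. By \eqref{eq:qv-approx},
\begin{equation}\label{eq:mean-var}
\E V_n+\frac1n\sum_{k=1}^n\E\big[(\E_k\bar h_k)(X_k)\big]\to\sigma^2\qquad\text{in every realisation.}
\end{equation}

Consider the \emph{exogenous} realisation. Here all of $\bS$ is drawn first, $X_0\sim\pi$ is independent of it, and $\F_k=\sigma(\bS,X_0,\ldots,X_k)$. Given $\bS$, every $X_k$ has law $\pi$, so the sum in \eqref{eq:mean-var} is zero. Hence $\E V_n\to\sigma^2$. The number $\E V_n$ is the same in all realisations, so the second term of \eqref{eq:mean-var} tends to zero in all of them.

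Now use the realisations of Lemma \ref{lem:tilt} with $f=h$, and take expectations in \eqref{eq:dec}. The martingales are centred and $\E|R_n|/n\to0$, so $\E B_n^a/n\to0$ for each $a$. Adding over $a$ and using \ref{a:minor}, we see that $(J_k(h))$, and hence $(I_k(h))$, is weakly $1$-waning.

Return to the exogenous realisation, in which $V_n$ is $\F_0$-measurable. Lemma \ref{lem:qv} now gives $\qv_n/n-V_n\to0$ in probability. By Lemma \ref{lem:mart}, $\E e^{-\theta^2V_n/2}\to e^{-\theta^2\sigma^2/2}$ for all real $\theta$. Taking $\theta^2=2$ and $\theta^2=4$ yields $\E(e^{-V_n}-e^{-\sigma^2})^2\to0$. So $V_n\to\sigma^2$ in probability.
\end{proof}

\section{Lipschitz families and entropy}
\label{sec:lip}

If validity is required for a whole class of kernels, the exact condition no longer refers to Poisson's equation, and the state space need not be finite. Let $\Sp\subset\R^d$ be compact, with the $\ell^1$ norm, and fix the law of $\bS$. For $r\in(0,1)$, define
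\[
U_k(r)=\sum_{j=0}^\infty r^j\,\big\|\E[S_{k+j}\mid\G_k]-\E[S_{k+j}\mid\G_{k-1}]\big\|.
\]
This measures how much observing $S_k$ changes the expected future of the parameter.

A \emph{model} is a choice of $\X$, $\pi$, $\{P_s\}$ and a bounded $\varphi$, such that $\sup_s\delta(P_s)<1$ and $D(s,s')\le L\|s-s'\|$ for some $L$. In a model we take $m=1$ and $\beta\ge\sup_s\delta(P_s)$. Then \ref{a:mix} holds in every mode, and $V_n$ does not depend on $\beta$.

\begin{theorem}\label{thm:lip}
The following equivalences hold.
\begin{enumerate}[(i)]
\item The weak/strong law holds for every model and every realisation if and only if $(U_k(r))$ is weakly/strongly $1$-waning for every $r\in(0,1)$.
\item The central limit theorem \eqref{eq:clt} holds for every model in which $V_n$ converges in probability to a constant $\sigma^2$, and every realisation, if and only if $(U_k(r))$ is weakly $1/2$-waning for every $r\in(0,1)$.
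\end{enumerate}
\end{theorem}
\begin{proof}
For sufficiency, let $\hat S^k_i$ be the point of $\Sp$ nearest to $\E[S_i\mid\G_{k-1}]$, with ties broken lexicographically. For $i\ge k$,
\[
\|S_i-\hat S_i^k\|\le2\big\|S_i-\E[S_i\mid\G_{k-1}]\big\|\le2\sum_{l=k}^i\big\|\E[S_i\mid\G_l]-\E[S_i\mid\G_{l-1}]\big\|.
\]
Thus $\Psi_k\le2L\sum_{l\ge0}\varrho^lU_{k+l}(\varrho)$. The $U_k(\varrho)$ are bounded, so $\sum_{k\le n}\Psi_k\le c+c\sum_{k\le n}U_k(\varrho)$. Now apply Theorems \ref{thm:forecast} and \ref{thm:main}.

For necessity, rescale so that $\|s\|\le1$ on $\Sp$, and fix $r<t<1$. We build a model that stores the future of the parameter in its Poisson solution. Let $\X$ consist of the sequences $x=(y,z_0,z_1,\ldots)$ with $y\in\{-1,1\}$ and $z_j\in\{-1,1\}^d$. Under $\pi$, all signs are independent and uniform. With probability $1-t$, the kernel $P_s$ draws the new state from $\pi$. Otherwise it sets $z'_j=z_{j+1}$ for all $j$, and draws a sign $y'$ with mean $\langle s,z_0\rangle$.

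Under $\pi$, the vector $z_0$ is centred and independent of $(z_j)_{j\ge1}$, so $P_s$ preserves $\pi$. Moreover, $P_s(x,\cdot)\ge(1-t)\pi$ and $D(s,s')\le\|s-s'\|$. With $\varphi(x)=y$, this is a model, and \ref{a:minor} holds with $q=1$ and $\epsilon=1-t$. From $P_sy=t\langle s,z_0\rangle$ and $P_sz_j=tz_{j+1}$, we get
\[
g_k^\varphi(\bs)(x)=y+\sum_{j\ge0}t^{j+1}\langle s_{k+j},z_j\rangle.
\]
In particular $\pi(h_k)=1$, so $V_n=1$ and the model is among those considered in (ii). Integrating $\xi_k^\varphi$ against each coordinate of $z_j$ gives
\[
t^{j+1}\big\|\E[S_{k+j}\mid\G_k]-\E[S_{k+j}\mid\G_{k-1}]\big\|\le d\,J_k(\varphi).
\]
Since $r<t$, we conclude that $U_k(r)\le cJ_k(\varphi)$. Theorem \ref{thm:nec} finishes the proof.
\end{proof}

For finitely many kernels, the condition for the weak law can be expressed through the Shannon entropy $H$. The result is an analogue of the disjointness of zero entropy processes from independent sequences \cite{furstenberg}, and of the Kamae--Weiss theorem on selection rules that preserve normality \cite{kamae}. Stationarity is not assumed.

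\begin{corollary}
Let $\Sp$ be finite. The weak law holds for every model and every realisation if and only if $H(S_0,\ldots,S_n)/n\to0$.
\end{corollary}
\begin{proof}
Every family on a finite set is Lipschitz, so we may identify $\Sp$ with the standard basis of $\R^d$. Then $\nu_k=\E[S_k\mid\G_{k-1}]$ is the vector of conditional probabilities of $S_k$. Let $e_k=1-\max_i\nu_k(i)$. By the chain rule, $H(S_0,\ldots,S_n)=H(S_0)+\sum_{k\le n}\E H(\nu_k)$. The functions $H(\nu)$ and $1-\max_i\nu(i)$ are continuous on the simplex and have the same zeros. So the entropy condition is equivalent to weak $1$-waning of $(e_k)$.

We have $\E[U_k(r)\mid\G_{k-1}]\ge\E[\|S_k-\nu_k\|\mid\G_{k-1}]=2(1-\sum_i\nu_k(i)^2)\ge2e_k$. Necessity thus follows from Theorem \ref{thm:lip}.

For sufficiency, form $\hat\bS^k$ from $S_0,\ldots,S_{k-1}$ by repeatedly appending the most probable next value, with a fixed rule for ties. Considering the first wrong guess gives $\P(S_{k+j}\ne\hat S^k_{k+j})\le\sum_{i=k}^{k+j}\E e_i$. Hence \ref{a:forecast} holds weakly with $p=1$.
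\end{proof}

\section{Delayed adaptation}
\label{sec:delay}

Any learning rule can be made predictable by using its output a little later. If the rule produces $\theta_k$ at time $k$, we may set $S_k=\theta_{k-\ell_k}$. In contrast to increasingly rare adaptation, the parameter can still change at almost every step.

\begin{assumption}[Delay]\label{a:delay}
There are deterministic non-decreasing integers $0\le\ell_k\le k$ and deterministic non-increasing $\gamma_k\in(0,1]$ such that $S_k$ is $\F_{k-\ell_k}$-measurable and $D_k\le\gamma_k$.
\end{assumption}

The choice $\gamma_k\equiv1$ puts no restriction on the size of the changes.

\begin{theorem}\label{thm:delay}
Assume \ref{a:delay}, and let $\varrho\in(0,1)$ satisfy one of the following:
\begin{enumerate}[(a)]
\item $\sup_s\delta(P_s)\le\varrho$;
\item \eqref{eq:sue} holds with $\rho<\varrho$, and $\gamma_k\to0$.
\end{enumerate}
If $\gamma_k\varrho^{\ell_k}\to0$, then the strong law holds. If
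\begin{equation}\label{eq:delay}
\sum_{k=1}^n\gamma_k\varrho^{\ell_k}=o(\sqrt n)
\end{equation}
and $V_n\to\sigma^2$ in probability, with $\G_k=\F_k$, then \eqref{eq:clt} holds. In particular, \eqref{eq:delay} and $D(S_k,s_\infty)\to0$ in probability imply \eqref{eq:clt} with $\sigma^2=\sigma_{s_\infty}^2$.
\end{theorem}
\begin{proof}
Take $m=1$ in case (a), and $m$ with $2C\rho^m<\varrho^m$ in case (b). With $\beta=\varrho^m$, \ref{a:mix} holds in every mode, by Lemma \ref{lem:sue} in case (b).

Let $\hat S^k_i=S_{\min\{i,k+\ell_k-1\}}$. This path is $\F_{k-1}$-measurable, because $i-\ell_i\le k-1$ for $k\le i\le k+\ell_k-1$. Its error satisfies
\begin{equation}\label{eq:delay-error}
\Psi_k\le\sum_{j\ge\ell_k}\varrho^j(j-\ell_k+1)\gamma_k=\frac{\gamma_k\varrho^{\ell_k}}{(1-\varrho)^2}.
\end{equation}
Apply Theorems \ref{thm:forecast} and \ref{thm:main}, and Lemma \ref{lem:conv}.
\end{proof}

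A delay with $\ell_k/\log k\to\infty$ ensures \eqref{eq:delay} for all $(\gamma_k)$, without knowledge of the mixing rate. For $\gamma_k=k^{-\alpha}$ and $\ell_k=\min\{k,\lfloor\kappa\log k\rfloor\}$, condition \eqref{eq:delay} reads
\begin{equation}\label{eq:threshold}
\alpha+\kappa\log(1/\varrho)>1/2.
\end{equation}
For $\kappa=0$ this is the familiar requirement $\alpha>1/2$. The next example shows that the threshold is exact, including the strict inequality.

\begin{example}
Let $\X=\{-1,1\}$ with uniform $\pi$, and $\varphi(x)=x$. For $s\in[0,\varrho]$, let $P_s$ stay put with probability $s$ and otherwise draw from $\pi$. Then $P_s\varphi=s\varphi$, $\delta(P_s)=s$ and $D(s,s')=|s-s'|/2$. Take $\gamma_k$ and $\ell_k$ as above, with $\alpha\in(0,1/2]$ and $\kappa\ge0$, and set
\[
S_0=\varrho,\qquad S_k=\varrho\big(1-\gamma_k\mathbf 1\{X_{k-\ell_k}=-1\}\big).
\]
Then \ref{a:delay} holds and $S_k\to\varrho$, so \eqref{eq:threshold} implies the central limit theorem. Suppose that \eqref{eq:threshold} fails, so that $a_n=\sum_{k\le n}\gamma_k\varrho^{\ell_k}\ge\sqrt n$. We show that \eqref{eq:clt} fails for every $\sigma^2$.

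Let $x_k=\E X_k$. Since $\E[X_{k+1}\mid\F_k]=S_kX_k$,
\[
x_{k+1}=\varrho(1-\gamma_k/2)x_k+\tfrac12\varrho\gamma_k\E[X_kX_{k-\ell_k}].
\]
The sequence $k-\ell_k$ is eventually non-decreasing, and $\ell_k\gamma_{k-\ell_k}\to0$. So there is $k_0$ such that, for $k\ge k_0$, the parameters $S_{k-\ell_k},\ldots,S_{k-1}$ are $\F_{k-\ell_k}$-measurable and
\[
\E[X_kX_{k-\ell_k}]=\E[S_{k-\ell_k}\cdots S_{k-1}]\ge\varrho^{\ell_k}(1-\gamma_{k-\ell_k})^{\ell_k}\ge\tfrac12\varrho^{\ell_k}.
\]
Induction gives $x_k\ge-\varrho^{k-k_0}$, and then $x_{k+1}\ge\frac14\gamma_k\varrho^{\ell_k+1}-\varrho^{k+1-k_0}$. Hence $Y_n=a_n^{-1}\sum_{k\le n}X_k$ satisfies $\liminf_n\E Y_n>0$.

On the other hand, \eqref{eq:forecast} and \eqref{eq:delay-error} give $|A_n|\le ca_n$, so $(Y_n)$ is bounded in $L^2$ by \eqref{eq:dec}. If \eqref{eq:clt} held, then along a subsequence on which $\sqrt n/a_n$ converges, $Y_n$ would have a centred limit law. Uniform integrability would give $\E Y_n\to0$ along that subsequence, a contradiction.
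\end{example}

\section{Extensions}
\label{sec:ext}

\subsection{Exact laws of large numbers on compact spaces}

For the laws of large numbers, compactness closes the gap between the norms $I_k$ and $J_k$ for a fixed family of kernels.

\begin{proposition}
Let $\X$ and $\Sp$ be compact metric spaces, let $\pi$ have full support, and let $\varphi$ be continuous. Suppose that each $P_s$ maps $C(\X)$ into itself, and that $s_n\to s$ implies $D(s_n,s)\to0$. Let $(\G_k)$ be natural, and let \ref{a:mix} and \ref{a:minor} hold weakly/strongly with $p=1$. Then the weak/strong law holds for every realisation if and only if \ref{a:innov} holds in that mode.
\end{proposition}
\begin{proof}
For fixed $j$, the functions $\lambda P_{s_1}\cdots P_{s_j}\bphi$ with $\lambda\in[0,1]$ and $s_i\in\Sp$ form a compact subset of $C(\X)$. The series in Lemma \ref{lem:poisson} converges uniformly, so all $g^\varphi_k(\bs)$ lie in one compact convex set. So do their averages $u_k$ and $v_k$, and hence all $\xi_k^\varphi$ lie in one compact set. On that set, $w\mapsto\pi(|w|)$ is continuous and vanishes only at zero. Thus, for each $\eta>0$, there is $c_\eta$ with $I_k(\varphi)\le\eta+c_\eta J_k(\varphi)$. Now apply Theorems \ref{thm:main} and \ref{thm:nec}.
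\end{proof}

\subsection{Geometric ergodicity and unbounded test functions}

Let $W\ge1$ satisfy $\pi(W)<\infty$, and write $\|f\|_W=\sup_x|f(x)|/W(x)$. Suppose that, for some $C<\infty$ and $\rho<1$,
\begin{equation}\label{eq:geo}
\|P_{s_1}\cdots P_{s_j}\bar f\|_W\le C\rho^j\|f\|_W\qquad\text{for all }j\ge0\text{ and }s_1,\ldots,s_j\in\Sp.
\end{equation}
Bounds of this form come from common drift and one-step minorisation conditions \cite{hm}.

\begin{proposition}
Assume \eqref{eq:geo}, $\|\varphi\|_W<\infty$, and $\sup_k\E W(X_k)^b<\infty$ for some $b>1$. Define $g_k^\varphi$ with $\lambda_k\equiv1$. If $\|\xi_k^\varphi\|_WW(X_k)$ is weakly/strongly $1$-waning, then the weak/strong law holds. If it is weakly $1/2$-waning, $b>2$, and $\qv_n/n\to\sigma^2$ in probability, then \eqref{eq:clt} holds.
\end{proposition}
\begin{proof}
By \eqref{eq:geo}, the series defining $g_k^\varphi$ converges in $\|\cdot\|_W$, and $\|v_k\|_W+\|P_sv_k\|_W\le c$. So \eqref{eq:dec} holds as before, and both $R_n$ and the increments $\Delta_k$ of $M$ are bounded in $L^b$. Therefore $R_n/\sqrt n\to0$ in probability, and $R_n/n\to0$ a.s.\ because $\sum_n\E|R_n/n|^b<\infty$. The hypothesis controls $A_n$.

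Chow's theorem \cite[Theorem 2.18]{hh} gives $M_n/n\to0$ a.s.\ whenever $\sum_kk^{-b'}\E|\Delta_k|^{b'}<\infty$ for some $b'\in[1,2]$. We apply it with $b'=\min\{b,2\}$. If $b>2$, then $n^{-1}\sum_{k\le n}\E[\Delta_k^2\mathbf 1\{|\Delta_k|>\eta\sqrt n\}]\to0$ for all $\eta>0$. This Lindeberg condition and $\qv_n/n\to\sigma^2$ imply $M_n/\sqrt n\to N(0,\sigma^2)$ by \cite[Corollary 3.1]{hh}.
\end{proof}

\section{Discussion}
\label{sec:disc}

Small steps, rare updates, exogenous schedules and delays all protect the averages in the same way: they make the next few kernels nearly known in advance. Theorems \ref{thm:main} and \ref{thm:lip} show that, in their respective settings, predictability in the sense of waning innovations is exactly what must be asked of the parameter process.

The results have three limits. First, necessity refers to all realisations of a given parameter law. A particular algorithm may be valid with large innovations because of how its parameter is coupled to the state, as with adaptation at regeneration times \cite{grs}. Second, for one fixed family on an infinite state space, our sufficient condition for the central limit theorem uses the supremum norm and our necessary condition uses the $L^1(\pi)$ norm. We have not found the exact condition in that case. Third, as in \cite{lv}, convergence of the parameter is assumed when it is used to identify the variance. For a delayed stochastic approximation it has to be checked separately.

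\begin{thebibliography}{99}
\bibitem{freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix

\section{Measurability conventions}
\label{app:meas}

All filtrations are augmented by the null sets, which does not affect \ref{a:markov}. On a standard Borel space, total variation distances and inequalities between measures can be checked on a countable generating algebra. Thus $D$, $\delta_k$ and $1-\chi_k$ are suprema over states of Borel functions, and so they are universally measurable.

There is consequently a Borel set of paths, of full measure under the law of $\bS$, on which all $\lambda_k$ and $\chi_k$ are Borel. On this set, $g_k^\varphi$, $h_k$ and $g_k^h$ are jointly Borel in the path and the state. When applying $\E_k$, and in Lemma \ref{lem:tilt}, we set these functions and $\chi_k$ to zero on the exceptional null sets. Almost surely, the conditional law of $\bS$ given $\G_k$ is carried by non-exceptional paths that agree with $\bS$ up to time $k$. Hence \eqref{eq:uv} holds a.s.\ for all $x$ simultaneously. The functions $u_k$ and $v_k$ are jointly measurable, and their supremum norms are measurable by the measurable projection theorem. A monotone class argument extends \ref{a:markov} to bounded random functions that are jointly measurable with respect to $\F_k$ and the state.

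For the natural filtration, we define $\E_k$ by successive integration against $K_{k+1},K_{k+2},\ldots$ Then $\xi_k^f(x)$ is a Borel function of $(S_0,\ldots,S_k,x)$, and the two centring identities in Lemma \ref{lem:tilt} hold everywhere. The $\sigma$-algebra of $\X$ is countably generated, so on $\{\chi_k=1\}$ the density $\ud\pi/\ud\mu_k$ has a jointly measurable version with values in $[0,1/\epsilon]$.

\section{Auxiliary martingale results}
\label{app:mart}

Both lemmas below are standard. We prove them in the forms that we use.

\begin{lemma}\label{lem:mart}
Let $(M_n)$ be an $(\F_n)$-martingale with $M_0=0$ and uniformly bounded increments. Then $M_n/n\to0$ a.s.\ and $\E M_n^4\le cn^2$. If $V_n$ are uniformly bounded and $\F_0$-measurable, and $\qv_n/n-V_n\to0$ in probability, then
\[
\E e^{i\theta M_n/\sqrt n}-\E e^{-\theta^2V_n/2}\to0\qquad\text{for all }\theta\in\R.
\]
\end{lemma}
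\begin{proof}
The first two claims follow from the Azuma--Hoeffding inequality $\P(|M_n|\ge x)\le2e^{-x^2/(cn)}$. For the third, let $Z_k=\exp\big(i\theta M_k/\sqrt n+\theta^2\qv_k/(2n)\big)$ for $k\le n$. These variables are uniformly bounded. Taylor expansion gives $|\E[Z_k\mid\F_{k-1}]-Z_{k-1}|\le cn^{-3/2}$, so $|\E[Z_n\mid\F_0]-1|\le cn^{-1/2}$. Hence $\E[Z_ne^{-\theta^2V_n/2}]-\E e^{-\theta^2V_n/2}\to0$. Finally, $\E|Z_ne^{-\theta^2V_n/2}-e^{i\theta M_n/\sqrt n}|\to0$ by bounded convergence.
\end{proof}

The next lemma compares a sum with the sum of its conditional means, by the exponential method of \cite{freedman}.

\begin{lemma}\label{lem:comp}
Let $(\Hc_k)$ be a filtration and $l\ge1$. Let $Y_k\in[0,1]$ be $\Hc_{k+l}$-measurable, and put $Y'_k=\E[Y_k\mid\Hc_k]$. Then
\[
\E\Big[\sup_{n\ge0}\sum_{k=1}^n(Y'_k-2Y_k)\Big]\le2l,\qquad
\E\Big[\sup_{n\ge0}\sum_{k=1}^n(Y_k-2Y'_k)\Big]\le l.
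\]
\end{lemma}
\begin{proof}
Splitting the indices into residue classes modulo $l$ reduces the claim to $l=1$. On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Therefore $\exp\sum_{k\le n}(Y_k'/2-Y_k)$ and $\exp\sum_{k\le n}(Y_k-2Y'_k)$ are non-negative supermartingales started at one. By the maximal inequality, the supremum of either exponent exceeds $x$ with probability at most $e^{-x}$. Its mean is thus at most one.
\end{proof}

\end{document}
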